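# A Direct Proof of the Scale-sensitive Uniform Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Ben-David, Cesa-Bianchi, and Haussler proved that a bounded class of real-valued functions obeys a distribution-free uniform law of large numbers exactly when its scale-sensitive dimension is finite at every scale. In this paper we give a short, self-contained proof of their theorem. It expands one product, bounds the terms with the classical Sauer lemma, and applies the inequalities of Jensen and Markov. It uses no symmetrization, discretization, or covering numbers, and no generalization of Sauer's lemma. The same argument gives the optimal relation between scale and accuracy, obtained recently by other methods: if the dimension at margin $\gamma$ is $d$, then the probability that some mean of $n$ observations errs by more than $2\gamma+\tau$ is at most $2(4/\tau)^d e^{-n\tau^2/8}$.

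**Keywords:** Uniform convergence, Glivenko-Cantelli classes, fat-shattering dimension, Sauer's lemma, agnostic learning.

## 1 Introduction

A learner who selects a model by its performance on a sample needs that sample to be representative for all the candidate models at once. For binary-valued models, the Vapnik-Chervonenkis dimension decides whether this can be guaranteed [23]. For real-valued models the answer depends on the accuracy required. For example, temperature forecasts that never differ by more than a tenth of a degree form a trivial class for a user who tolerates an error of one degree, however intricate their small differences may be.

Alon, Ben-David, Cesa-Bianchi, and Haussler [2] made this precise using the scale-sensitive dimension of Kearns and Schapire [13]. Their main theorem says that, up to constant factors in the scale, means converge to expectations uniformly within accuracy $\gamma$ if and only if the dimension at scale $\gamma$ is finite. The constants were improved by Bartlett and Long [5] and made optimal by Aiyer, Mansour, Moran, Shao, and Waknine [1]. Alon, Hanneke, Moran, and Waknine [4] then obtained the optimal sample size at the optimal scale. These proofs all reduce the problem to a finite sample by symmetrization, and then show that the class has a small cover on that sample. The second step needs a substantial extension of Sauer's lemma.

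In this paper we show that both steps can be omitted. Informally, suppose that the sample mean of $f$ exceeds its expectation by noticeably more than $2\gamma$. Then, at some level $t$, the *frequency* of the high values $f\ge t+2\gamma$ and the *probability* of the low values $f\le t$ add up to more than 1. The powers of this sum grow exponentially. When a power is multiplied out, however, its terms correspond to patterns of high and low values on a random subsample. These are ordinary binary patterns, so the ordinary Sauer lemma allows only polynomially many of them.

The ingredients have a history. The closest antecedent of our method is Talagrand's work on the Glivenko-Cantelli problem for a fixed distribution [21] (see also [10, §465]). There, too, deviations are controlled by the probability that *some* function in the class takes prescribed high and low values at random points. That Sauer's lemma applies to such two-level patterns is noted, for example, by Ben Yaacov [6]. Expanding a product over a random subset of coordinates is the device in Impagliazzo and Kabanets' proof of the Chernoff bound [12], and related ideas appear in [7, 19]. Integration over levels is classical [22]. Our contribution is to combine these ideas into one inequality, Lemma 3.2, from which the theorem follows in a few lines.

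Section 2 states the theorem and discusses the earlier proofs. Section 3 contains the entire new proof, including a proof of Sauer's lemma. Section 4 recovers the application to agnostic learning.

## 2 Uniform Glivenko-Cantelli classes

Let $\mathcal F$ be a nonempty class of measurable functions from $X$ into $[0,1]$, and let $x_1,x_2,\dots$ be independent points with distribution $\mathbf P$. Write $\mathbf P(f)=\int f\,d\mathbf P$ and $\mathbf P_n(f)=\frac1n\sum_{i=1}^n f(x_i)$. As in [2, 9], we call $\mathcal F$ an *$\epsilon$-uniform Glivenko-Cantelli class* if

$$
\lim_{n\to\infty}\ \sup_{\mathbf P}\ \Pr\Big\{\sup_{m\ge n}\sup_{f\in\mathcal F}|\mathbf P_m(f)-\mathbf P(f)|>\epsilon\Big\}=0. \tag{1}
$$

This property becomes weaker as $\epsilon$ increases. If it holds for every $\epsilon>0$, then $\mathcal F$ is a *uniform Glivenko-Cantelli class*.

We keep the standing measurability assumption of [2], that the classes considered are image admissible Suslin [8, Section 10.3]. Its only role is to make the suprema over $\mathcal F$ below, and the events "some $f\in\mathcal F$ satisfies ...", universally measurable jointly in the sample and the level $t$. For countable classes this is automatic.

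Let $\gamma>0$. A finite set $A\subseteq X$ is *$P_\gamma$-shattered* by $\mathcal F$ if there are a function $s:A\to[0,1]$ and functions $f_E\in\mathcal F$, one for each $E\subseteq A$, such that

$$
f_E\ge s+\gamma\ \text{ on }E,\qquad f_E\le s-\gamma\ \text{ on }A\setminus E.
$$

It is *$V_\gamma$-shattered* if $s$ can be chosen constant. The suprema of the sizes of such sets are denoted by $P_\gamma\text{-dim}(\mathcal F)$ and $V_\gamma\text{-dim}(\mathcal F)$. By definition,

$$
V_\gamma\text{-dim}(\mathcal F)\le P_\gamma\text{-dim}(\mathcal F). \tag{2}
$$

We prove the main theorem of [2] in the following sharp form.

**Theorem 2.1** *Let $\mathcal F$ be a class of $[0,1]$-valued functions on $X$.*

1. *For all $\gamma,\tau>0$:*

   (a) *If $P_\gamma\text{-dim}(\mathcal F)<\infty$, then $\mathcal F$ is a $(2\gamma+\tau)$-uniform Glivenko-Cantelli class.*

   (b) *The same conclusion holds if $V_\gamma\text{-dim}(\mathcal F)<\infty$.*

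   (c) *If $P_\gamma\text{-dim}(\mathcal F)=\infty$, then $\mathcal F$ is not a $(2\gamma-\tau)$-uniform Glivenko-Cantelli class.*

   (d) *The same conclusion holds if $V_\gamma\text{-dim}(\mathcal F)=\infty$.*

2. *These three conditions are equivalent:*

   (a) *$\mathcal F$ is a uniform Glivenko-Cantelli class;*

   (b) *$P_\gamma\text{-dim}(\mathcal F)<\infty$ for every $\gamma>0$;*

   (c) *$V_\gamma\text{-dim}(\mathcal F)<\infty$ for every $\gamma>0$.*

In [2, Theorem 2.2], the four accuracies in part 1 are $a\gamma$, $b\gamma$, $\gamma-\tau$, and $2\gamma-\tau$, with $a\le24$ and $b\le48$. Theorem 2.1 therefore contains that statement, with any constants $a,b>2$. No constant below 2 is possible, as the following standard example shows.

**Example 2.1** *Let $0<\beta<\gamma\le1/2$, and let $\mathcal F$ consist of the finitely supported functions from $\mathbb N$ into $\{0,2\beta\}$. Both dimensions are zero at scale $\gamma$ and infinite at scale $\beta$. By part 1(c), property (1) fails for every $\epsilon<2\beta$, and $\beta$ may be arbitrarily close to $\gamma$.*

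We now recall what the earlier proofs require. The original one [2] discretizes the class and bounds its $l^\infty$ packing numbers by a quasipolynomial generalization of Sauer's lemma. It then passes to covering numbers and quotes a symmetrization inequality. Bartlett and Long [5] work with $l^1$ packing numbers and reach every $a>4$. Mendelson and Vershynin [15] and Rudelson and Vershynin [17] prove stronger entropy bounds, with unspecified constants in the scale. Ben Yaacov [6, Theorem 2.11] has a short bound on Gaussian mean width, based on a version of Sauer's lemma for volumes. That bound is of order $\sqrt\gamma$, so after symmetrization it leads to part 2 but not to the linear dependence in part 1.

The simplest earlier route to part 1 that we know is that of Aiyer et al. [1], who follow an approach of Long [14]. The optimal constant 2 is due to them. (The scale parameter in [1, 4] is our $2\gamma$.) They start from the disambiguation theorem of [3], which completes a class of partial binary functions of dimension $d$ on $n$ points to $n^{O(d\log n)}$ total functions. From these completions they build $l^\infty$ covers, and from the covers they obtain uniform convergence by symmetrization. The proof in [4] uses finer covers and chaining.

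All that we keep of this machinery is the counting step in Lemma 3.1 below, which is also where the proof of the disambiguation theorem begins.

## 3 Proof of the main theorem

We first recall Sauer's lemma [18, 20, 23], in the form due to Pajor [16] and with its usual proof. We then use it to bound the expected supremum of a product at a single level $t$, and finally integrate over $t$.

A family $\mathcal S$ of sets *shatters* a set $J$ if every subset of $J$ equals $S\cap J$ for some $S\in\mathcal S$.

**Lemma 3.1** *A family $\mathcal S$ of subsets of a finite set $K$ shatters at least $|\mathcal S|$ subsets of $K$.*

**Proof.** We use induction on $|K|$, the case $K=\emptyset$ being clear. Fix $i\in K$, and put $\mathcal S_0=\{S\in\mathcal S:i\notin S\}$ and $\mathcal S_1=\{S\setminus\{i\}:i\in S\in\mathcal S\}$. If one of these families shatters $J\subseteq K\setminus\{i\}$, then $\mathcal S$ shatters $J$. If both do, then $\mathcal S$ also shatters $J\cup\{i\}$. Hence $\mathcal S$ shatters at least $|\mathcal S_0|+|\mathcal S_1|=|\mathcal S|$ sets. □

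For the next two lemmas, fix $\gamma>0$, a distribution $\mathbf P$, and $n\ge1$, and assume that $d=V_\gamma\text{-dim}(\mathcal F)$ is finite. For $f\in\mathcal F$ and $t\in[0,1]$, define

$$
u_{f,t}(x)=\mathbf 1\{f(x)\ge t+2\gamma\}-\mathbf P\{f>t\}.
$$

**Lemma 3.2** *For all $0<p<1$ and $t\in[0,1]$, the random variable*

$$
W_t=\sup_{f\in\mathcal F}\ \prod_{i=1}^n\big(1+p\,u_{f,t}(x_i)\big)
\qquad\text{satisfies}\qquad
\mathbf E\,W_t\le\sum_{j=0}^d\binom nj p^j .
$$

**Proof.** For $S\subseteq K\subseteq\{1,\dots,n\}$, say that $f$ *fits* $(S,K)$ if $f(x_i)\ge t+2\gamma$ for all $i\in S$ and $f(x_i)\le t$ for all $i\in K\setminus S$. Let $\mathcal S_K$ be the random family of those $S\subseteq K$ for which some $f\in\mathcal F$ fits $(S,K)$. Put $w_K=p^{|K|}(1-p)^{n-|K|}$.

Each factor of the product is a sum of three nonnegative terms:

$$
1+p\,u_{f,t}(x_i)=(1-p)+p\,\mathbf 1\{f(x_i)\ge t+2\gamma\}+p\,\mathbf P\{f\le t\}.
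$$

Multiply out, taking the first term for $i\notin K$, the second for $i\in S$, and the third for $i\in K\setminus S$. By independence,

$$
\begin{aligned}
\prod_{i=1}^n\big(1+p\,u_{f,t}(x_i)\big)
&=\sum_K w_K\sum_{S\subseteq K}\mathbf P\{f\le t\}^{|K\setminus S|}\prod_{i\in S}\mathbf 1\{f(x_i)\ge t+2\gamma\}\\
&=\sum_K w_K\sum_{S\subseteq K}\Pr\{f\text{ fits }(S,K)\mid (x_i)_{i\in S}\}\\
&\le\sum_K w_K\sum_{S\subseteq K}\Pr\{S\in\mathcal S_K\mid (x_i)_{i\in S}\}.
\end{aligned}
$$

Here conditioning means holding the points indexed by $S$ fixed and integrating over the others, so the inequality holds for all $f$ simultaneously. Its last line does not depend on $f$. Taking the supremum and then the expectation gives

$$
\mathbf E\,W_t\le\sum_K w_K\,\mathbf E\,|\mathcal S_K|.
$$

Suppose that $\mathcal S_K$ shatters $J$. Then the points $x_i$, $i\in J$, are distinct, since any two of them receive different values from some $f$. They are also $V_\gamma$-shattered, with $s=t+\gamma$. Thus $|J|\le d$. By Lemma 3.1, $|\mathcal S_K|$ is at most the number of sets $J\subseteq K$ with $|J|\le d$, and therefore

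$$
\mathbf E\,W_t\le\sum_{|J|\le d}\ \sum_{K\supseteq J}w_K=\sum_{|J|\le d}p^{|J|}=\sum_{j=0}^d\binom nj p^j. \qquad\square
$$

**Lemma 3.3** *For all $0<\tau\le1$,*

$$
\Pr\Big\{\sup_{f\in\mathcal F}|\mathbf P_n(f)-\mathbf P(f)|>2\gamma+\tau\Big\}\le2\Big(\frac4\tau\Big)^d e^{-n\tau^2/8}. \tag{3}
$$

**Proof.** Take $p=\tau/2$. For all $f$ and $x$,

$$
\int_0^1u_{f,t}(x)\,dt=\max\{f(x)-2\gamma,0\}-\mathbf P(f)\ \ge\ f(x)-\mathbf P(f)-2\gamma .
$$

Combine this with Jensen's inequality, and then use the elementary bound $e^{z-z^2}\le1+z$, valid for $|z|\le1/2$. Since $|p\,u_{f,t}|\le p\le 1/2$, we get

$$
e^{np(\mathbf P_n(f)-\mathbf P(f)-2\gamma)-np^2}
\le\int_0^1\prod_{i=1}^n e^{p\,u_{f,t}(x_i)-p^2}\,dt
\le\int_0^1W_t\,dt .
$$

If $\mathbf P_n(f)-\mathbf P(f)>2\gamma+\tau$ for some $f$, then the last integral exceeds $e^{np^2}$. By Markov's inequality and Lemma 3.2, this has probability at most

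$$
e^{-np^2}\sum_{j=0}^d\binom nj p^j
\le e^{-np^2}\Big(\frac2p\Big)^d\sum_{j=0}^n\binom nj\Big(\frac{p^2}2\Big)^j
\le\Big(\frac2p\Big)^d e^{-np^2/2},
$$

which is half the right-hand side of (3). For deviations in the other direction, apply this bound to $\{1-f:f\in\mathcal F\}$, which has the same $V_\gamma$-dimension. □

**Proof of Theorem 2.1.** We start with part 1(c), using the usual uniform distribution on a shattered set (compare [2, 5]). Given $n$, choose a $P_\gamma$-shattered set $A$ with $|A|>n/\tau$, and let $\mathbf P$ be uniform on $A$. The existence of $A$ forces $2\gamma\le1$. For any sample from $A$, let $E=\{x_1,\dots,x_n\}$ and $g=f_E-f_{A\setminus E}$. Then $2\gamma\le g\le1$ on $E$, and $g\le-2\gamma$ on $A\setminus E$. Since $\mathbf P(E)<\tau$,

$$
\mathbf P_n(g)-\mathbf P(g)\ge4\gamma-(1+2\gamma)\mathbf P(E)>4\gamma-2\tau .
$$

Hence $|\mathbf P_n(f)-\mathbf P(f)|>2\gamma-\tau$ for $f=f_E$ or for $f=f_{A\setminus E}$. With $\epsilon=2\gamma-\tau$, the supremum over $\mathbf P$ in (1) thus equals 1 for every $n$. This proves 1(c), and 1(d) follows by (2).

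For part 1(b) we may assume $\tau\le1$. By Lemma 3.3, the probability in (1) with $\epsilon=2\gamma+\tau$ is at most $2(4/\tau)^d\sum_{m\ge n}e^{-m\tau^2/8}$. This bound does not depend on $\mathbf P$ and tends to zero. Part 1(a) follows by (2).

In part 2, (a) implies (b) by 1(c) with $\tau=\gamma$. Next, (b) implies (c) by (2). Finally, (c) implies (a) by 1(b) with $\gamma=\tau=\epsilon/3$. □

Solving (3) for $n$ gives an explicit sample size.

**Theorem 3.1** *Let $d=V_\gamma\text{-dim}(\mathcal F)$ be finite, and let $0<\tau,\delta\le1$. If*

$$
n\ge\frac8{\tau^2}\Big(d\ln\frac4\tau+\ln\frac2\delta\Big),
$$

*then for every $\mathbf P$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $|\mathbf P_n(f)-\mathbf P(f)|\le2\gamma+\tau$.*

With $\gamma=\tau=\epsilon/3$, accuracy $\epsilon$ is reached with $O\big(\epsilon^{-2}(d\ln(1/\epsilon)+\ln(1/\delta))\big)$ observations, where $d=V_{\epsilon/3}\text{-dim}(\mathcal F)$. The corresponding bound in [2, Theorem 3.1] has $d\ln^2(d/\epsilon)$ in place of $d\ln(1/\epsilon)$, with $d=P_{\epsilon/24}\text{-dim}(\mathcal F)$.

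## 4 Applications to Learning

In [2], the packing bound is used a second time, to prove agnostic learnability. We show here that Theorem 2.1 suffices for this purpose too.

In the model of [11], examples $(x,y)$ are drawn from an unknown distribution $\mathbf P$ on $X\times[0,1]$. A hypothesis $h:X\to[0,1]$ incurs the loss $\ell_h(x,y)=(h(x)-y)^2$. A class $\mathcal H$ is *$\epsilon$-learnable* if some procedure, given $n$ independent examples, returns $\hat h\in\mathcal H$ with

$$
\mathbf P(\ell_{\hat h})\le\inf_{h\in\mathcal H}\mathbf P(\ell_h)+\epsilon,
$$

except with a probability that tends to zero as $n\to\infty$, uniformly in $\mathbf P$. The following is [2, Theorem 4.1] with explicit constants, which we have not tried to optimize.

**Theorem 4.1** *If $P_\gamma\text{-dim}(\mathcal H)$ or $V_\gamma\text{-dim}(\mathcal H)$ is finite, then $\mathcal H$ is $\epsilon$-learnable for every $\epsilon>16\gamma$. In particular, if either dimension is finite at all scales, then $\mathcal H$ is $\epsilon$-learnable for every $\epsilon>0$.*

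To prove it, we split the loss into monotone parts. Write $\ell_h=\ell_h^++\ell_h^-$, where $\ell_h^\pm(x,y)=\max\{\pm(h(x)-y),0\}^2$, and let $\ell^\pm_{\mathcal H}=\{\ell_h^\pm:h\in\mathcal H\}$.

**Lemma 4.1** *For all $\beta>0$ and both signs, $V_{2\beta}\text{-dim}(\ell^\pm_{\mathcal H})\le P_\beta\text{-dim}(\mathcal H)$.*

**Proof.** Suppose that the functions $\ell^+_{h_E}$, $E\subseteq\{1,\dots,k\}$, witness the $V_{2\beta}$-shattering of $(x_1,y_1),\dots,(x_k,y_k)$. The value $\ell_h^+(x,y)$ is a nondecreasing 2-Lipschitz function of $h(x)\in[0,1]$. Hence

$$
h_E(x_i)-h_{E'}(x_i)\ge2\beta\qquad\text{whenever } i\in E\setminus E'.
$$

For $i\ne j$, the difference $h_{\{i\}}-h_{\{j\}}$ is positive at $x_i$ and negative at $x_j$, so the points $x_i$ are distinct. They are $P_\beta$-shattered by $\mathcal H$, with $s(x_i)=\min_{E\ni i}h_E(x_i)-\beta$. For $\ell^-_{\mathcal H}$, replace $h$ and $y$ by $1-h$ and $1-y$. □

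**Proof of Theorem 4.1.** By (2), $V_\gamma\text{-dim}(\mathcal H)$ is finite in either case. Parts 1(b) and 1(c) of Theorem 2.1 together show that $P_\beta\text{-dim}(\mathcal H)$ is finite for every $\beta>\gamma$. By Lemma 4.1 and part 1(b), both classes $\ell^\pm_{\mathcal H}$ are then $(4\gamma+\eta)$-uniform Glivenko-Cantelli for every $\eta>0$. So, with probability tending to one uniformly in $\mathbf P$,

$$
|\mathbf P_n(\ell_h)-\mathbf P(\ell_h)|\le8\gamma+2\eta\qquad\text{for all }h\in\mathcal H.
$$

On this event, any $\hat h$ that minimizes $\mathbf P_n(\ell_h)$ to within $\eta$ satisfies $\mathbf P(\ell_{\hat h})\le\inf_h\mathbf P(\ell_h)+16\gamma+5\eta$. Choose $\eta=(\epsilon-16\gamma)/5$. □

## 5 Conclusions and open problems

We have derived the characterization of uniform Glivenko-Cantelli classes, at the optimal scale, from the binary Sauer lemma alone. A cover must approximate each function even at points where its value lies between two given levels, and this is what makes covers hard to construct. The expansion in Lemma 3.2 involves only patterns in which every selected point is high or low, so the intermediate values never have to be described.

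Two related results lie outside the main theorem and are not recovered here. The first is the $O(\log^2 n)$ bound of [2] on the $l^\infty$ metric entropy, which our proof bypasses. The second is the optimal sample size $O((d+\ln(1/\delta))/\tau^2)$, with $d=P_\gamma\text{-dim}(\mathcal F)$, proved in [4] by chaining. Theorem 3.1 needs only the $V_\gamma$-dimension, but it has an extra factor $\ln(4/\tau)$ in the term containing $d$. We do not know whether a variant of Lemma 3.2 can remove this factor.
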